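# η-STRONGLY CONVEX FUNCTIONS WITH SKEW AFFINE KERNELS AND LIE BRACKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid methods for mixed equilibrium problems use a function $K$ that is strongly convex with respect to a skew-symmetric kernel $\eta$, affine in each variable. We describe these pairs when $K$ is continuously differentiable, $\eta$ is bounded on bounded sets and the domain has interior points. In finite dimension, $K$ is $\eta$-strongly convex if and only if $K$ is strongly convex and $\eta(y,x)-(y-x)$ is, in homogeneous coordinates, a sum of Lie brackets whose inner derivations leave $K$ invariant. In an arbitrary Hilbert space, if $K$ has an interior minimizer at which it is twice differentiable, the pair splits into simple Hilbert–Lie algebras and blocks on which $K$ is rotation invariant. For this we extend the skew-torsion holonomy theorem of Nagy and Olmos–Reggiani to Hilbert spaces.

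*Mathematics Subject Classification.* 26B25, 47J25, 17B65, 46K70.

*Key words and phrases.* mixed equilibrium problem, $\eta$-strongly convex function, Lie bracket, skew-symmetric prolongation, Hilbert–Lie algebra.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is closed and convex, with nonempty interior. Given $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the mixed equilibrium problem asks for $x^*\in C$ with $\Theta(x^*,z)+\varphi(z)-\varphi(x^*)\ge0$ for all $z\in C$. The hybrid schemes of Ceng and Yao [4] and of Zhang and Chen [14] compute from a point $x$ the solution $y\in C$ of
$$\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'(y)-K'(x),\eta(z,y)\rangle\ge0,\quad\forall z\in C.\tag{1}$$
Here $\eta:C\times C\to H$ is Lipschitz continuous and satisfies

(a) $\eta(x,y)+\eta(y,x)=0$;

(b) $\eta$ is affine in the first variable.

The function $K$ is *$\eta$-strongly convex* with constant $\mu>0$, that is,
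$$K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\frac\mu2\|y-x\|^2,\quad\forall x,y\in C.\tag{2}$$

Inequalities of type (2) go back to Hanson [8], and Ansari and Yao [2] used them in auxiliary problems. For unrestricted $\eta$ and $\mu=0$, they say only that stationary points are global minimizers [3]. Under (a) and (b), the standard example is $\eta(y,x)=y-x$, for which (1) is a Bregman proximal step. It is not the only example: on a ball of $\mathbb R^3$ one may take $K(x)=\|x\|^2$ and $\eta(y,x)=y-x+y\times x$. We ask which pairs $(K,\eta)$ exist, a question for which we know of no earlier answer.

It turns out that the Jacobi identity, which is nowhere assumed, is forced unless $K$ has the full symmetry of a family of quadrics. For continuously differentiable $K$ we prove the following.

* If $\dim H<\infty$, then $\eta(y,x)-(y-x)$ is one Lie bracket plus finitely many explicit brackets attached to ellipsoids, paraboloids or hyperboloids, and $K$ has the corresponding symmetries. The converse holds for strongly convex $K$ (Theorem 3.1). This covers all pairs allowed by [14, Lemma 2.1] when $C$ has interior points.
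* In any dimension, if $K$ has an interior minimizer and is twice differentiable there, the pair splits orthogonally into blocks of two explicit types (Theorem 3.4).

The closest earlier results come from differential geometry. Agricola and Friedrich [1] studied the Lie algebra generated by the contractions of a 3-form on $\mathbb R^d$. Nagy [9] and Olmos and Reggiani [11] proved that, when irreducible, it is either $\mathfrak{so}(d)$ or the adjoint algebra of a compact simple Lie algebra. Galaev [6] treated irreducible subalgebras of $\mathfrak{gl}(d,\mathbb R)$.

These results do not suffice here. The symmetry algebra of $K$ need not be reductive, and in infinite dimension the proofs in [9, 11], which rest on Berger–Simons theory and on the geometry of compact orbits, are not available. Our tool for both difficulties is the splitting Lemma 2.6. With it we prove the dichotomy of [9, 11] in every real Hilbert space (Theorem 3.3). The use of the Jacobiator as a 4-form is taken from [9, 11], and the induction over stabilizers from [11].

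## 2. Preliminaries

Let $V$ be a real Hilbert space. We write $\mathfrak{so}(V)$ for the bounded skew-adjoint operators, and $a\wedge b$ for the operator $w\mapsto\langle a,w\rangle b-\langle b,w\rangle a$. A set of operators is *irreducible* if its only closed invariant subspaces are $0$ and $V$.

A *$k$-bracket* is a bounded alternating $k$-linear map $\Phi:V^k\to V$, and a *bracket* is a 2-bracket. We call $\Phi$ *metric* if $\langle\Phi(v_1,\dots,v_k),v_{k+1}\rangle$ is alternating in all variables. A bounded operator $X$ acts by
$$(X\cdot\Phi)(v_1,\dots,v_k)=X\Phi(v_1,\dots,v_k)-\sum_j\Phi(v_1,\dots,Xv_j,\dots,v_k).$$
For a 3-bracket put $\Phi_x=\Phi(x,\cdot,\cdot)$. Then
$$X\cdot\Phi_x=(X\cdot\Phi)_x+\Phi_{Xx}.\tag{3}$$
The *Jacobiator* of a bracket $\zeta$ is the 3-bracket
$$\operatorname{Jac}\zeta\,(u,v,\cdot)=[\zeta(u,\cdot),\zeta(v,\cdot)]-\zeta(\zeta(u,v),\cdot).$$
Thus $(\operatorname{Jac}\zeta)_u=\zeta(u,\cdot)\cdot\zeta$, and $\zeta$ is a Lie bracket exactly when $\operatorname{Jac}\zeta=0$.

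For a Lie algebra $\mathfrak g$ of bounded operators, let $\mathfrak g^{[k]}$ be the space of $(k+1)$-brackets $\Phi$ with $\Phi(v_1,\dots,v_k,\cdot)\in\mathfrak g$ for all $v_j$. It is stable under the action of $\mathfrak g$. If $\zeta\in\mathfrak g^{[1]}$, then $\operatorname{Jac}\zeta\in\mathfrak g^{[2]}$.

We always assume that $K:C\to\mathbb R$ is differentiable with $K'$ continuous. A *kernel* is a map $\eta:C\times C\to H$ which satisfies (a), (b) and is bounded on bounded sets. Put
$$\hat H=\mathbb R\oplus H,\qquad \hat x=(1,x),$$
and identify $H$ with $0\oplus H$. Since $C$ has interior points, kernels correspond bijectively to brackets $\zeta$ on $\hat H$ with values in $H$, through
$$\eta(y,x)=y-x+\zeta(\hat y,\hat x).\tag{4}$$
As $\zeta(\hat y,\hat x)=\zeta(y-x,\hat x)$, a kernel on a bounded set $C$ satisfies the Lipschitz condition $\|\eta(y,x)\|\le\lambda\|y-x\|$ of [4, 14]. Every kernel is weakly continuous in each variable.

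A bounded operator $X:\hat H\to H$ defines the affine vector field $x\mapsto X\hat x$. We say that $X$ *leaves $K$ invariant* if $\langle K'(x),X\hat x\rangle=0$ for all $x\in C$. The space of these operators, regarded as operators on $\hat H$, is denoted by $\mathfrak g_K$.

**Lemma 2.1.** *(i) $\mathfrak g_K$ is a Lie algebra, closed in the strong operator topology.*

*(ii) $K$ is $\eta$-strongly convex with constant $\mu$ if and only if $K$ is strongly convex with constant $\mu$ and $\zeta\in\mathfrak g_K^{[1]}$.*

*Proof.* (i) Closedness is clear. Let $X,Y\in\mathfrak g_K$ and $x\in\operatorname{int}C$. For small $t$, the function $K$ is constant along
$$e^{tX}e^{tY}e^{-tX}e^{-tY}\hat x=\hat x+t^2[X,Y]\hat x+O(t^3).$$
Hence $\langle K'(x),[X,Y]\hat x\rangle=0$, and this extends to $C$ by continuity.

(ii) Assume (2) and let $x\in\operatorname{int}C$. The left side of (2) has a minimum at $y=x$. So $\langle K'(x),\zeta(v,\hat x)\rangle=0$ for $v\in H$, and trivially also for $v=\hat x$. By continuity $\zeta\in\mathfrak g_K^{[1]}$. For any $\zeta\in\mathfrak g_K^{[1]}$ we have $\langle K'(x),\eta(y,x)\rangle=\langle K'(x),y-x\rangle$, so (2) is ordinary strong convexity. □

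We remark that [4, 14] also require $K'$ to be sequentially continuous from the weak to the strong topology. This forces $\dim H<\infty$ in our setting. Indeed, for an interior point $c$, an orthonormal sequence $(e_j)$ and small $\varepsilon>0$, we would have $\|K'(c+\varepsilon e_j)-K'(c)\|\ge\mu\varepsilon$.

Let $K$ be strongly convex. We call it *twice differentiable* at $c\in\operatorname{int}C$ if $K'$ has a bounded self-adjoint Gateaux derivative $K''(c)$. In finite dimension this holds almost everywhere [12, Theorem 13.51]. At such a point we give $\hat H$ the equivalent inner product $(\cdot|\cdot)_c$ which equals $\langle K''(c)\cdot,\cdot\rangle$ on $H$ and makes $\hat c$ a unit vector orthogonal to $H$.

**Lemma 2.2.** *Let $K$ be strongly convex and twice differentiable at $c\in\operatorname{int}C$, and let $X\in\mathfrak g_K$. If $X\hat c=0$, then $X$ is skew-adjoint for $(\cdot|\cdot)_c$. If $K'(c)=0$, then $X\hat c=0$.*

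*Proof.* Expand $0=\langle K'(c+tv),X\hat c+tXv\rangle$ at $t=0$. If $X\hat c=0$, the coefficient of $t^2$ is $(v|Xv)_c$. If $K'(c)=0$, the coefficient of $t$ is $(v|X\hat c)_c$. □

**Lemma 2.3.** ([9, Theorem 1.1], [11]) *If $E$ is a finite-dimensional Euclidean space and $\mathfrak k\subsetneq\mathfrak{so}(E)$ is an irreducible Lie subalgebra, then $\dim\mathfrak k^{[1]}\le1$.*

A *Hilbert–Lie algebra* is a Hilbert space with a metric Lie bracket. It is *simple* if it is nonabelian and has no proper nonzero closed ideal.

**Lemma 2.4.** ([13]; see [10, Theorem 2.7]) *A simple Hilbert–Lie algebra is isomorphic to a compact simple Lie algebra, or to the algebra $\mathfrak u_2(\mathcal H)$ of skew-adjoint Hilbert–Schmidt operators on an infinite-dimensional real, complex or quaternionic Hilbert space.*

Consequently, *every bounded invariant alternating 4-form on a simple Hilbert–Lie algebra is zero.* Indeed, on a compact semisimple Lie algebra the invariant forms make up an exterior algebra on generators of odd degree at least 3 [7], and $\mathfrak u_2(\mathcal H)$ is the closure of a directed union of such subalgebras.

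Let $\mathcal P$ be a linear space of metric brackets on $V$. Its *centre* is $\{z:\psi(z,\cdot)=0\ \forall\psi\in\mathcal P\}$. An *ideal* is a closed subspace invariant under all $\psi(u,\cdot)$. If $I$ is an ideal, so is $I^\perp$, and $\psi(I,I^\perp)=0$. A *simple ideal* is a minimal nonzero ideal orthogonal to the centre. Part (i) below is a version of the decomposition theorem for $H^*$-algebras [5].

**Lemma 2.5.** *(i) $V$ is the Hilbert sum of the centre and of simple ideals.*

*Let $E$ be a simple ideal and $\mathcal B=\{\psi(u,\cdot):\psi\in\mathcal P,\ u\in E\}$.*

*(ii) The operators in $\mathcal B$ have no common kernel in $E$, and their ranges span a dense subspace of $E$. Every $X\in\mathfrak{so}(V)$ with $X\cdot\mathcal P\subset\mathcal P$ leaves $E$ and $E^\perp$ invariant.*

*(iii) A closable operator in $E$ which is defined on a dense $\mathcal B$-invariant subspace and commutes with $\mathcal B$ is a scalar.*

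*Proof.* (i) By Zorn's lemma it suffices to find a minimal ideal in each nonzero ideal $I$ orthogonal to the centre. Choose $\psi$ of norm 1 and unit vectors $u,v,w\in I$ with $\delta=\langle\psi(u,v),w\rangle>0$.

Suppose $I$ contains no minimal ideal. By repeated splitting, each nonzero ideal in $I$ contains a nonzero ideal in which the component of $u$ has norm at most $\delta/2$. A maximal orthogonal family of such ideals therefore spans $I$. Taking components, we get
$$\delta=\sum_j\langle\psi(u_j,v_j),w_j\rangle\le\frac\delta2\sum_j\|v_j\|\|w_j\|\le\frac\delta2,$$
a contradiction.

(ii) A vector of $E$ killed by $\mathcal B$ is central, hence zero. Density follows by skew-adjointness. For $u,v\in E$, the vectors $(X\cdot\psi)(u,v)$, $\psi(Xu,v)$ and $\psi(u,Xv)$ lie in $E$, hence so does $X\psi(u,v)$. Thus $XE\subset E$, and so $XE^\perp\subset E^\perp$.

(iii) First let $T$ be a bounded operator on $E$ commuting with $\mathcal B$. Then $T\psi(u,v)=\psi(u,Tv)=\psi(Tu,v)$. Cyclic symmetry of $\langle\psi(u,v),w\rangle$ gives $\langle T\psi(u,v),w\rangle=\langle\psi(u,v),Tw\rangle$, so $T=T^*$ by (ii). The spectral subspaces of $T$ are ideals, so $T$ is a scalar.

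For a closable operator, the closure $\Gamma\subset E\oplus E$ of its graph is invariant under the skew-adjoint operators $B\oplus B$, $B\in\mathcal B$. The four blocks of the projection onto $\Gamma$ therefore commute with $\mathcal B$ and are scalars. Thus $\Gamma=\Lambda\otimes E$ for a subspace $\Lambda\subset\mathbb R^2$. Since $\Gamma$ is a nonzero graph, it is the graph of a scalar. □

In the next lemma, $\mathfrak g$ need not consist of skew-adjoint operators.

**Lemma 2.6.** *Let $\mathfrak g$ be a Lie algebra of bounded operators on $V$, and let $x\in V$ be such that every $X\in\mathfrak g$ with $Xx=0$ is skew-adjoint. Let $\mathcal Q\subset\mathfrak g^{[2]}$ be a $\mathfrak g$-stable subspace. Then $\mathcal Q_x=\{\Phi_x:\Phi\in\mathcal Q\}$ consists of metric brackets.*

*Let $E$ be a simple ideal of $\mathcal Q_x$, let $F=E^\perp$, and let $P,Q$ be the projections onto $E,F$. There are $n\in F$ and $\alpha\in F^*$ with $\alpha(x)=1$ such that every $X\in\mathfrak g$ has the form*
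$$X=PXP+QXQ+T_m,\qquad m=PXx,$$
*where*
$$T_m(u+y)=\alpha(y)m-\langle m,u\rangle n,\qquad u\in E,\ y\in F.\tag{5}$$
*The vectors $m$ are dense in $E$, and $\ker\alpha\subset F$ is invariant under $\mathfrak g$.*

*Proof.* Each $\Phi(x,u,\cdot)$ lies in $\mathfrak g$ and kills $x$. So $\Phi_x$ is metric, and $x$ is central, whence $x\in F$. Let $\mathcal B\subset\mathfrak g$ be as in Lemma 2.5. Its elements satisfy $B=PBP$. By (3) and Lemma 2.5(ii),
$$\text{every }Z\in\mathfrak g\text{ with }Zx=0\text{ commutes with }P.\tag{6}$$

Suppose $X\in\mathfrak g$ and $PXx=0$. For $B\in\mathcal B$ we have $[B,X]x=0$. By (6),
$$BXQ=P[B,X]Q=0,\qquad QXB=-Q[B,X]P=0.$$
Lemma 2.5(ii) gives $PXQ=QXP=0$. Hence, for fixed $y\in F$, the formulas
$$Am=PXy,\qquad A'm=-PX^*y\qquad(m=PXx)$$
define linear operators on $D=\{PXx:X\in\mathfrak g\}$. Replacing $X$ by $[B,X]$ replaces $m$ by $Bm$ and $X^*$ by $[B,X^*]$. Thus $D$ is $\mathcal B$-invariant, and $A,A'$ commute with $\mathcal B$.

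Let $B=\Phi(x,u,\cdot)\in\mathcal B$ and $w\in E$. The operator $X_w=\Phi(u,w,\cdot)\in\mathfrak g$ sends $x$ to $Bw$. So $Bw\in D$, and $D$ is dense. Moreover, $ABw=PX_wy$ and $A'Bw=-PX_w^*y$ are bounded functions of $w$. If $m_j\to0$ in $D$ and $Am_j\to z$, then $Bz=\lim ABm_j=0$ for all $B$, so $z=0$. Hence $A$ is closable, and so is $A'$.

By Lemma 2.5(iii), $A$ and $A'$ are scalars. They depend linearly and continuously on $y$, so we may write them as $\alpha(y)$ and $\langle n,y\rangle$. Clearly $\alpha(x)=1$. This proves the asserted form of $X$.

Finally, choose $Y=[B,Y']$ with $Y'\in\mathfrak g$ and $m'=PYx\ne0$. Then $QYQ=0$. For $y\in\ker\alpha$ and $X\in\mathfrak g$ we have $Yy=0$ and $Xy\in F$. Since $[X,Y]\in\mathfrak g$,
$$0=P[X,Y]y=-PYXy=-\alpha(Xy)m'.$$
So $Xy\in\ker\alpha$. □

## 3. Main results

Let $\dim H<\infty$. A *quadric datum* consists of

* a decomposition $\hat H=E\oplus F$ with $E\subset H$ and $\dim E\ge3$;
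* an inner product $(\cdot|\cdot)$ on $E$;
* a nonzero functional $\alpha\in F^*$ and a vector $n\in F\cap H$.

Define $T_m$ by (5), using this inner product, and extend operators on $E$ by zero on $F$. The *quadric algebra* of the datum is
$$\mathfrak q=\{B+T_m:B\in\mathfrak{so}(E),\ m\in E\}.$$
For $y\in F$ and $n\neq0$, it preserves the function $(u|u)+2\alpha(y)s+\alpha(n)s^2$ on the affine space of points $y+sn+u$, where $s\in\mathbb R$ and $u\in E$. The nondegenerate level sets are ellipsoids, paraboloids or hyperboloids, according to the sign of $\alpha(n)$.

A *quadric bracket* of the datum is
$$(u+y,\ u'+y')\mapsto\theta(u,u')+\alpha(y)Ju'-\alpha(y')Ju+(Ju|u')\,n,\tag{7}$$
where $\theta$ is any metric bracket on $E$ and $J\in\mathfrak{so}(E)$. Its multiplication by $u+y$ is $\theta(u,\cdot)+\alpha(y)J-T_{Ju}$, so it belongs to $\mathfrak q^{[1]}$.

**Theorem 3.1.** *Let $\dim H<\infty$, and let $\eta$ be a kernel with bracket $\zeta$. Then $K$ is $\eta$-strongly convex if and only if $K$ is strongly convex and*
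$$\zeta=\zeta_0+\zeta_1+\dots+\zeta_k,\qquad k\ge0,$$
*where*

*(1) $\zeta_0$ is a Lie bracket on $\hat H$, with values in $H$, whose inner derivations leave $K$ invariant;*

*(2) for $j\ge1$, $\zeta_j$ is a quadric bracket of a datum whose whole quadric algebra leaves $K$ invariant.*

*Proof.* Sufficiency follows from Lemma 2.1. For necessity, $K$ is strongly convex by the same lemma. We decompose every $\zeta\in\mathfrak g_K^{[1]}$ by induction on the codimension of its centre $\{z:\zeta(z,\cdot)=0\}$. If $\zeta$ is a Lie bracket, there is nothing to prove. So let $\Phi=\operatorname{Jac}\zeta\ne0$.

The points $c$ with $\Phi_{\hat c}=0$ form a null set. Choose $c\in\operatorname{int}C$ outside it at which $K$ is twice differentiable. Put $x=\hat c$ and use the inner product $(\cdot|\cdot)_c$. By Lemma 2.2, Lemma 2.6 applies to $\mathfrak g_K$ and $\mathcal Q=\mathfrak g_K^{[2]}$.

By Lemma 2.5(i), there is a simple ideal $E$ of $\mathcal Q_x$ on which the restriction $\psi$ of $\Phi_x$ is nonzero. Then $\dim E\ge3$ and $E\subset x^\perp=H$. Also $n\in H$, because the elements of $\mathfrak g_K$ have range in $H$. So $(E,F,\alpha,n)$ is a quadric datum.

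*The form of $\zeta$.* By (6), $\zeta(x,\cdot)$ commutes with $P$. Let $J\in\mathfrak{so}(E)$ be its restriction to $E$. For $y\in F$ we have $P\zeta(y,x)=0$, so $\zeta(y,\cdot)$ preserves $E$ and $F$ by Lemma 2.6. For $u\in E$ we have $P\zeta(u,x)=-Ju$. Hence
$$\zeta(u,y)=-\alpha(y)Ju,\qquad\zeta(u,u')=\theta(u,u')+(Ju|u')\,n,\qquad\zeta(F,F)\subset F,\tag{8}$$
where $\theta=P\zeta|_{E\times E}$. Since $\Phi_x=\zeta(x,\cdot)\cdot\zeta$, we obtain $\psi=J\cdot\theta$. In particular $\theta\neq0$.

*We show that $\mathfrak{so}(E)\subset\mathfrak g_K$.* The algebra $\mathfrak k=\mathfrak{so}(E)\cap\mathfrak g_K$ contains $\mathcal B$, so it is irreducible on $E$. Both $\psi$ and, by (3), $J\cdot\psi$ are restrictions of elements of $\mathcal Q_x$. Hence they lie in $\mathfrak k^{[1]}$.

If $\mathfrak k\ne\mathfrak{so}(E)$, then $J\cdot\psi\in\mathbb R\psi$ by Lemma 2.3. But $J$ acts skew-adjointly on the Euclidean space of all brackets on $E$. So $J\cdot\psi=0$, and
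$$\|\psi\|^2=(J\cdot\theta\,|\,\psi)=-(\theta\,|\,J\cdot\psi)=0,$$
a contradiction.

*We show that every $T_m$ lies in $\mathfrak g_K$.* For $B\in\mathfrak{so}(E)$ and $X\in\mathfrak g_K$ with $m=PXx$,
$$[B,X]=[B,PXP]+T_{Bm}.$$
Choose $B$ and $X$ with $Bm\ne0$, and subtract the skew-adjoint part of $[B,PXP]$. We find $S+T_{Bm}\in\mathfrak g_K$, where $S$ is a traceless symmetric operator on $E$. Since $\dim E\ge3$, the traceless symmetric operators and the space $\{T_m:m\in E\}\cong E$ are nonisomorphic irreducible $\mathfrak{so}(E)$-modules. As $\mathfrak g_K$ is an $\mathfrak{so}(E)$-module, it contains the second of them. Thus $\mathfrak q\subset\mathfrak g_K$.

Now $\theta(u,\cdot)=\zeta(u,\cdot)+T_{Ju}$ lies in $\mathfrak g_K$ and kills $x$. So it is skew-adjoint, and $\theta$ is metric. By (8), $\zeta=\zeta'+\zeta_1$, where $\zeta_1$ is the quadric bracket (7) and
$$\zeta'(u+y,u'+y')=\zeta(y,y').$$
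We have $\zeta'=\zeta-\zeta_1\in\mathfrak g_K^{[1]}$. If $u+y$ is central for $\zeta$, then $\zeta(y,y')=Q\zeta(u+y,y')=0$ for all $y'\in F$. So the centre of $\zeta'$ contains that of $\zeta$. It also contains $E$, which is not central for $\zeta$ because $\theta\ne0$. The induction hypothesis therefore applies to $\zeta'$. □

**Corollary 3.2.** *Let $\dim H<\infty$ and let $K$ be strongly convex. Then $K$ is $\eta$-strongly convex if and only if $\zeta$ is a finite sum of Lie brackets with values in $H$ whose inner derivations leave $K$ invariant.*

*Proof.* It remains to split (7), which is linear in $(\theta,J)$. The bracket $\theta$ is a linear combination of cross products of three-dimensional subspaces, and these are Lie brackets. The operator $J$ is a sum of skew-adjoint operators of rank two. For $\theta=0$, the Jacobiator of (7) vanishes as soon as one argument is in $F$. On $E$ it equals $\pm\alpha(n)\sum_{\rm cyc}(Ju|u')Ju''$, which is zero when $J$ has rank two. □

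The next theorem holds in every dimension, and its proof does not use Lemma 2.3.

**Theorem 3.3.** *Let $V$ be a real Hilbert space and let $\mathfrak g\subset\mathfrak{so}(V)$ be an irreducible Lie algebra with $\mathfrak g^{[2]}\ne0$. Then $\mathfrak g$ is dense in $\mathfrak{so}(V)$ in the strong operator topology.*

*In particular, let $\zeta\neq0$ be a metric bracket on $V$ without proper nonzero closed ideals. Then either $(V,\zeta)$ is a simple Hilbert–Lie algebra, or the operators $\zeta(u,\cdot)$ generate a strongly dense subalgebra of $\mathfrak{so}(V)$.*

*Proof.* The second assertion follows from the first by considering $\operatorname{Jac}\zeta$. Put $\mathcal Q=\mathfrak g^{[2]}$, whose elements are metric, and $\mathfrak g_x=\{X\in\mathfrak g:Xx=0\}$.

*Step 1. For every unit vector $x$, the space $\mathfrak gx$ is dense in $x^\perp$, and $\mathfrak g_x$ is irreducible on $x^\perp$.*

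By (3), $\{z:\mathcal Q_z=0\}$ is a proper closed invariant subspace, so it is zero. Hence $\mathcal Q_x$ has a simple ideal $E$. In Lemma 2.6, $\ker\alpha$ is a proper closed invariant subspace, so it is zero as well. Thus $F=\mathbb Rx$ and $E=x^\perp$. Both claims follow, the second because $\mathcal B\subset\mathfrak g_x$.

*Step 2. If there is a nonzero $\Phi\in\mathcal Q$ such that every $\Phi_x$ is a Lie bracket, then $\mathfrak g$ is strongly dense.*

Consider
$$\tau(x,y,a,b,c,d)=\big\langle(\Phi(x,y,\cdot)\cdot\Phi)(a,b,c),d\big\rangle.$$
It is alternating in $x,y$ and in $a,b,c,d$. It vanishes for $a=x$, by (3) and the Jacobi identity for $\Phi_x$. So it is alternating in all six variables.

On the other hand, $\tau$ is a sum of four terms $\pm\langle\Phi(\cdot,\cdot,\cdot),\Phi(\cdot,\cdot,\cdot)\rangle$. Each term is unchanged by exchanging its two triples, which is an odd permutation. So each has zero alternation, and $\tau=0$.

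Hence the operators $\Phi(u,v,\cdot)$ annihilate $\Phi$ and span a Lie algebra $\mathfrak h\subset\mathfrak g$. Apply Lemma 2.6 to $\mathfrak h$, the space $\mathbb R\Phi$, and a point $x$ with $\Phi_x\ne0$. The simple ideal $E$ is a simple Hilbert–Lie algebra under $\Phi_x$. The 4-form $\langle\Phi(\cdot,\cdot,\cdot),\cdot\rangle$ is invariant on $E$, so it vanishes there by the consequence of Lemma 2.4.

Let $X=\Phi(u,v,\cdot)$ with $u,v\in E$. We have just seen that $PXP=0$. For $y\in F$, the operator $\Phi(u,y,\cdot)$ kills $x$, so (6) gives $Xy=-\Phi(u,y,v)\in E$. Thus $X=T_m$ with $m=\Phi_x(u,v)$. Skew-adjointness gives $\alpha=\langle n,\cdot\rangle$, so $n\ne0$ and $X=n\wedge m$. Taking two independent vectors $m$ and one commutator, we get $\mathfrak{so}(W)\subset\mathfrak g$ for a three-dimensional subspace $W$.

Let $e_1,e_2,e_3$ be an orthonormal basis of $W$ and let $X\in\mathfrak g$. Let $z_j$ be the component of $Xe_j$ in $W^\perp$. Modulo $\mathfrak{so}(W)$, the commutator $[X,e_1\wedge e_2]$ equals $z_1\wedge e_2+e_1\wedge z_2$. Therefore
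$$[e_2\wedge e_3,\ z_1\wedge e_2+e_1\wedge z_2]=z_1\wedge e_3\in\mathfrak g.$$
By Step 1, the vectors $z_1$ are dense in $W^\perp$. So the norm closure of $\mathfrak g$ contains $e_3\wedge a$ for all $a\perp e_3$. It then contains $[e_3\wedge a,e_3\wedge b]=a\wedge b$ for all $a,b\perp e_3$. Thus it contains all skew-adjoint operators of finite rank, and these are strongly dense.

*Step 3. If, for one unit vector $x$, all elements of $\mathcal Q_x$ are Lie brackets, then Step 2 applies.*

Let $\{\psi,\psi'\}$ be the symmetric bilinear map with $\{\psi,\psi\}=\operatorname{Jac}\psi$. It satisfies
$$X\cdot\{\psi,\psi'\}=\{X\cdot\psi,\psi'\}+\{\psi,X\cdot\psi'\}.$$
By polarization, $\{\Phi_x,\Psi_x\}=0$ for $\Phi,\Psi\in\mathcal Q$. Applying $X\in\mathfrak g$ to $\{\Phi_x,\Phi_x\}=0$ and using (3), we get $\{\Phi_x,\Phi_{Xx}\}=0$. By Step 1, $x$ belongs to the closed subspace
$$U=\{z:\{\Phi_z,\Phi_y\}=0\text{ for all }y\in V,\ \Phi\in\mathcal Q\}.$$
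For $z\in U$, polarization in $\Phi$ gives $\{\Psi_z,\Phi_y\}+\{\Phi_z,\Psi_y\}=0$. Apply $X$ to $\{\Phi_z,\Phi_y\}=0$, and use this identity with $\Psi=X\cdot\Phi$. The result is $\{\Phi_{Xz},\Phi_y\}=0$. So $U$ is invariant, and $U=V$. Hence every $\Phi_z$ is a Lie bracket.

*Step 4.* We prove the following by induction on $k$, for all pairs $(V,\mathfrak g)$ as in the theorem. Given $Y\in\mathfrak{so}(V)$, orthonormal vectors $x_1,\dots,x_k$ and $\varepsilon>0$, there is $X\in\mathfrak g$ with $\|(X-Y)x_j\|<\varepsilon$ for all $j$.

The case $k=0$ is trivial, and we may assume that Step 2 does not apply. By Step 3 there is $\Phi\in\mathcal Q$ with $\operatorname{Jac}\Phi_{x_1}\ne0$. This Jacobiator, restricted to $x_1^\perp$, lies in $\mathfrak g_{x_1}^{[2]}$. By Step 1, the pair $(x_1^\perp,\mathfrak g_{x_1})$ therefore satisfies the hypotheses of the theorem.

Using Step 1 again, choose $X_1\in\mathfrak g$ such that $r=(Y-X_1)x_1$ has norm less than $\varepsilon/2$. The operator $Y-X_1-x_1\wedge r$ kills $x_1$. By induction, some $X_2\in\mathfrak g_{x_1}$ approximates it within $\varepsilon/2$ at $x_2,\dots,x_k$. Since $\|x_1\wedge r\|=\|r\|$, the operator $X=X_1+X_2$ has the required property. □

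**Theorem 3.4.** *Let $H$ be any real Hilbert space. Let $K$ be strongly convex, with a minimizer in $\operatorname{int}C$ at which it is twice differentiable. Take this point as the origin, and give $H$ the inner product $\langle K''(0)\cdot,\cdot\rangle$. For a kernel $\eta$, the function $K$ is $\eta$-strongly convex if and only if there are an orthogonal decomposition $H=H_0\oplus\bigoplus_{i\in I}H_i$ and uniformly bounded metric brackets $\zeta_i$ on $H_i$ such that*
$$\eta(y,x)=y-x+\sum_{i\in I}\zeta_i(y_i,x_i),$$
*and each $i\in I$ is of one of the following types:*

*(L) $(H_i,\zeta_i)$ is isomorphic to a compact simple Lie algebra or to some $\mathfrak u_2(\mathcal H)$, and its inner derivations leave $K$ invariant;*

*(R) $\zeta_i$ is arbitrary, and all of $\mathfrak{so}(H_i)$ leaves $K$ invariant.*

*Here operators on $H_i$ are extended by zero on the other summands.*

*Proof.* In both cases $\langle K'(x),\zeta_i(y_i,x_i)\rangle=0$, so sufficiency follows from Lemma 2.1.

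Conversely, let $\zeta\in\mathfrak g_K^{[1]}$. By Lemma 2.2, each $\zeta(v,\cdot)$ kills $\hat0$ and is skew-adjoint. Hence $\zeta(\hat y,\hat x)=\zeta(y,x)$, and $\zeta$ is a metric bracket on $H$. Lemma 2.5(i) splits $H$ into the centre $H_0$ and simple ideals $H_i$. Let $\zeta_i$ be the restriction of $\zeta$ to $H_i$. The operators $\zeta_i(u,\cdot)$ lie in $\mathfrak g_K$.

If $\zeta_i$ is a Lie bracket, Lemma 2.4 gives (L). Otherwise these operators generate a strongly dense subalgebra of $\mathfrak{so}(H_i)$, by Theorem 3.3. Since $\mathfrak g_K$ is a strongly closed Lie algebra, (R) holds. □

In case (R), on any ball about $0$ for the new norm that lies in $C$, the function $K$ depends on $x_i$ only through its norm.

**Example 3.5.** In each case below, let $C$ be a compact convex body in the indicated open domain. Then $K$ and $\eta$ satisfy the assumptions of [14, Lemma 2.1], and $K'$ is Lipschitz continuous.

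(i) On positive definite Hermitian matrices, take
$$K(X)=\operatorname{tr}(X\log X),\qquad\eta(Y,X)=Y-X+i(YX-XY).$$

(ii) On positive definite real symmetric $2d\times2d$ matrices, take
$$K(X)=-\log\det X,\qquad\eta(Y,X)=Y-X+Y\Sigma X-X\Sigma Y,$$
where $\Sigma$ is the standard symplectic matrix. Invariance follows from $\operatorname{tr}X^{-1}(Y\Sigma X-X\Sigma Y)=0$. The Lie algebra is $\mathfrak{sp}(2d,\mathbb R)$, which is not compact. So the interior minimizer cannot be omitted from Theorem 3.4.

(iii) For $(t,u)\in\mathbb R\times E$ with $3\le\dim E<\infty$, the functions
$$t^2+\|u\|^2,\qquad\exp\big(t+\tfrac12\|u\|^2\big),\qquad-\log(t^2-\|u\|^2)\quad(t>\|u\|)$$
are invariant under quadric algebras with $\alpha(n)>0$, $\alpha(n)=0$ and $\alpha(n)<0$, respectively. Each admits all the corresponding brackets (7). For $\dim E\ge5$, these include brackets that violate the Jacobi identity.

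**Remark 3.6.** By Lemma 2.1, the inner product in (1) equals
$$\langle K'(y)-K'(x),z-y\rangle-\langle K'(x),\zeta(\hat z,\hat y)\rangle.$$
So Theorems 3.1 and 3.4 describe, under their hypotheses, exactly how (1) can differ from a Bregman proximal step.

The convergence theorem of [14] assumes in addition that $\mu\ge\lambda\nu$, where $\lambda$ and $\nu$ are Lipschitz constants of $\eta$ and $K'$. This excludes every $\zeta\neq0$. Indeed, (2) and (a) then give
$$\langle K'(y)-K'(x),\eta(y,x)\rangle\ge\lambda\nu\|y-x\|^2.$$
Equality in the Cauchy–Schwarz inequality yields $\eta(y,x)=\frac\lambda\nu(K'(y)-K'(x))$. Hence $\eta(y,x)=\eta(y,z)+\eta(z,x)$, which means that $\zeta$ vanishes on $H\times H$. For $v\in H$, the field $x\mapsto\zeta(v,\hat x)$ is then constant and leaves a strongly convex function invariant, so it is zero. Thus $\eta(y,x)=y-x$, and $K$ is a multiple of $\|x\|^2$ plus an affine function. We make no claim about the convergence of the hybrid schemes for the other kernels.
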